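\documentclass[]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{notation}[thm]{Notation}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\begin{document}

\title{The preview needed for memoryless output nullification of time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
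A completely controllable and completely observable single-input single-output discrete-time system $(A_k,b_k,c_k)$ of dimension $n\ge2$, with $c_k\adj(A_k)b_k\ne0$ for all $k$, is known to be nullifiable by memoryless linear output feedback. We ask how far ahead the coefficients must be known when the gains are chosen. For a deterministic rule that serves all such systems, the answer is exactly $2n-3$ steps. For a randomised rule that succeeds with probability one on each system, it is exactly $n-1$ steps. In both cases all states are nullified in $O(n^3)$ steps, improving the known $O(n^4)$ bound. We prove that cubic order is optimal, in the worst case, for every rule whose preview is $O(n)$. We also show that the worst-case time for nullifying one given state is exactly $n^2-n+1$. No bounds are imposed on the coefficients or on the gains.
\end{abstract}

\section{Introduction and main results}

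A memoryless controller stores no measurements, but computing its gains may require a good deal of information about the plant. \citet{W05} showed how to nullify time-varying systems with such a controller. His algorithm unrolls the dynamics, for a number of steps bounded by a cubic in the dimension, before it fixes the first gain. It therefore relies on future coefficients. This paper determines how much of the future is really needed, and how fast nullification can be when little of it is known.

\medskip

There are three results. Two concern the length of the preview and one concerns the nullification time.

Throughout, $n\ge2$ and the system is
\begin{equation}\label{eq:system}
\begin{aligned}
x_{k+1}&=A_kx_k+b_ku_k,\\
y_k&=c_kx_k,
\end{aligned}
\qquad k=0,1,2,\dots,
\end{equation}
with state in $\R^n$ and scalar input and output. We refer to $(A_k,b_k,c_k)$ as the \emph{data of time} $k$. We work under the hypotheses of \citet{W05}.

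\begin{dfn}
The system~\eqref{eq:system} is \emph{admissible} if, for every $k$:
\begin{enumerate}
\item any state at time $k$ can be steered to any state at time $k+n$ (complete controllability);
\item for given controls, $y_k,\dots,y_{k+n-1}$ determine $x_k$ (complete observability);
\item $c_k\adj(A_k)b_k\ne0$, where $\adj$ denotes the adjugate.
\end{enumerate}
\end{dfn}

Under the feedback $u_k=F_ky_k$ we have $x_k=\Phi_kx_0$, where $\Phi_0=I$ and
\[
\Phi_{k+1}=(A_k+F_kb_kc_k)\Phi_k .
\]
The information available for choosing the scalars $F_k$ is specified as follows.

\begin{dfn}
A \emph{deterministic design with preview} $p\ge0$ is a sequence of arbitrary functions, the $k$th of which gives $F_k$ in terms of the data of times $0,\dots,k+p$. In a \emph{randomised design} these functions depend also on a random seed $\omega$, whose law does not depend on the system, and they are jointly measurable. A design \emph{nullifies a system in $N$ steps} if $\Phi_N=0$, with probability one in the randomised case.
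\end{dfn}

A design may simulate trajectories, but it sees neither the true state nor the measurements. The closed loop is thus linear and memoryless.

Our first result gives the exact preview for deterministic designs.

\begin{thm}\label{thm:det}
There is a deterministic design with preview $2n-3$ that nullifies every admissible system in $3n^3$ steps. For every deterministic design with preview $2n-4$, there are an admissible system and an initial state whose trajectory never reaches the origin.
\end{thm}

The difficulty is that the control is zero whenever the output is zero. When the preview is too short, the coefficients just beyond it can be matched to the gains already chosen so that every second output vanishes. Random gains cannot be matched in this way, and they need about half the preview.

\begin{thm}\label{thm:rand}
There is a randomised design with preview $n-1$ that nullifies every admissible system in $(n^3+n)/2$ steps. For every randomised design with preview $n-2$, there are an admissible system and an initial state whose trajectory, with probability one, never reaches the origin.
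\end{thm}

The proof of the second assertion applies even if the controller measures the whole state. With random gains, the restriction to memoryless output feedback therefore costs no additional preview.

The third result shows that the order of the above time bounds cannot be improved with any preview that is linear in $n$.

\begin{thm}\label{thm:time}
\leavevmode
\begin{enumerate}
\item For every admissible system and every $x_0$, there are gains for which $x_{n^2-n+1}=0$. The number $n^2-n+1$ cannot be lowered.
\item If a deterministic or randomised design with preview $p$ nullifies every admissible system in $N$ steps, then
\[
N\ge\frac{n^4}{4000\,(p+n)} .
\]
\end{enumerate}
\end{thm}

For a fixed starting time, the bounds in \citet{W05} are $n^3+n^2+n$ steps for one state and $n^4+n^3+n^2$ steps for all states. That work extends \citet{AW05}, which treats time-invariant systems. We borrow three ideas from these two papers: keeping outputs nonzero by generic choices, using observability to count the times at which the output is nonzero, and removing one dimension of the state space at a time.

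Deadbeat control and pole assignment by periodic output gains were studied by \citet{MAW84} and \citet{AeW92}. Their plants are time-invariant, so the question of preview does not arise. For systems with switching delays, the role of look-ahead is examined by \citet{JDD14}. We know of no earlier determination of the preview needed for memoryless output nullification.

Section~\ref{sec:reduced} contains the tools common to both designs. Theorem~\ref{thm:rand} is proved in Section~\ref{sec:rand}, Theorem~\ref{thm:det} in Sections~\ref{sec:det} and~\ref{sec:short}, and Theorem~\ref{thm:time} in Section~\ref{sec:time}.

\section{Reduced form and reachable spans}\label{sec:reduced}

In this section we simplify the system and obtain a sufficient condition for nullifying one state. We say that~\eqref{eq:system} is in \emph{reduced form} if $A_k=I$ for all $k$. Such a system is admissible exactly when, for all $k$,
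\begin{itemize}
\item $\B_k=(b_k,\dots,b_{k+n-1})$ is a basis of $\R^n$;
\item $c_k,\dots,c_{k+n-1}$ are linearly independent;
\item $c_kb_k\ne0$.
\end{itemize}

\begin{clm}\label{clm:reduce}
Every admissible system is brought to an admissible reduced form by a change of coordinates and a shift of the gains. The shift at time $k$ and the new data of time $k$ depend only on the original data of times $0,\dots,k$.
\end{clm}

\begin{proof}
The function $F\mapsto\det(A_k+Fb_kc_k)=\det A_k+Fc_k\adj(A_k)b_k$ is not constant. Let $f_k$ be the first of the numbers $0,1$ for which $\hat A_k=A_k+f_kb_kc_k$ is invertible. Put $\Psi_0=I$, $\Psi_{k+1}=\hat A_k\Psi_k$ and
\[
\tilde x_k=\Psi_k^{-1}x_k,\quad \tilde u_k=u_k-f_ky_k,\quad
\tilde b_k=\Psi_{k+1}^{-1}b_k,\quad \tilde c_k=c_k\Psi_k .
\]
Then $\tilde x_{k+1}=\tilde x_k+\tilde b_k\tilde u_k$ and $y_k=\tilde c_k\tilde x_k$. Output feedback and changes of coordinates preserve complete controllability and complete observability. Finally, $\tilde c_k\tilde b_k=c_k\hat A_k^{-1}b_k$ is not zero, because $\det(\hat A_k+Fb_kc_k)=(1+Fc_k\hat A_k^{-1}b_k)\det\hat A_k$ is not constant.
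\end{proof}

The reduction uses no preview. Until the end of Section~\ref{sec:short}, we therefore consider admissible systems in reduced form, for which
\begin{equation}\label{eq:loop}
x_{k+1}=x_k+F_k(c_kx_k)\,b_k .
\end{equation}

\begin{construction}\label{con:span}
Given a time $k$ and a nonzero subspace $V\subseteq\R^n$, put $V_k=V$ and, for $j\ge k$,
\[
V_{j+1}=\begin{cases}
V_j,&\text{if } c_jV_j=0;\\
V_j+\R b_j,&\text{otherwise.}
\end{cases}
\]
\end{construction}

The next claim says that $V_m$ is the span of the states reachable from $V$ under~\eqref{eq:loop}. We regard $x_m$ as a polynomial function of $(x_k,F_k,\dots,F_{m-1})\in V\times\R^{m-k}$.

\begin{clm}\label{clm:span}
For $m\ge k$, the function $x_m$ takes its values in $V_m$. If $\lambda$ is a row vector with $\lambda V_m\ne0$, then $\lambda x_m$ is a nonzero polynomial.
\end{clm}

\begin{proof}
Both assertions hold for $m=k$, and the first passes from $m$ to $m+1$ by~\eqref{eq:loop}. Suppose that $\lambda x_{m+1}=\lambda x_m+F_m(\lambda b_m)(c_mx_m)$ vanishes identically. Then so do $\lambda x_m$ and $(\lambda b_m)(c_mx_m)$. By induction, $\lambda V_m=0$, and either $\lambda b_m=0$ or $c_mV_m=0$. Hence $\lambda V_{m+1}=0$.
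\end{proof}

Fix a time $m$ and expand a state in the basis $\B_m$, as $x=\sum_{j=m}^{m+n-1}\xi_jb_j$. The controls $u_j=-\xi_j$ steer $x_m=x$ to $x_{m+n}=0$. The outputs along the way are the linear functions
\begin{equation}\label{eq:lambda}
\lambda_jx=c_j\sum_{i=j}^{m+n-1}\xi_ib_i,\qquad m\le j<m+n .
\end{equation}

\begin{dfn}
The state $x$ is \emph{ready at time $m$} if $\lambda_jx\ne0$ whenever $\xi_j\ne0$. Its \emph{finishing gains} are then $F_j=-\xi_j/(\lambda_jx)$ if $\xi_j\ne0$, and $F_j=0$ otherwise.
\end{dfn}

The finishing gains give $x_{m+n}=0$. Testing readiness and computing these gains require only the data up to time $m+n-1$. Neither changes when $x$ is multiplied by a nonzero scalar.

\begin{lem}\label{lem:ready}
Let $m\ge k$ and suppose that $V_{m+1}$ is spanned by a subset of $\B_m$. Then $x_m$ is ready at time $m$ for almost every $(x_k,F_k,\dots,F_{m-1})\in V\times\R^{m-k}$. If $\dim V=1$, this holds for every nonzero $x_k\in V$ and almost every choice of the gains.
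\end{lem}

\begin{proof}
Write $V_{m+1}=\spn\{b_j:j\in J\}$. Since $x_m\in V_{m+1}$, its coordinates $\xi_j$ vanish for $j\notin J$. By Claim~\ref{clm:span}, it is enough to show that $\lambda_jV_m\ne0$ for each $j\in J$.

If $j>m$, then $\lambda_jb_m=0$ and $\lambda_jb_j=c_jb_j\ne0$, by~\eqref{eq:lambda}. As $b_j\in V_m+\R b_m$, we get $\lambda_jV_m\ne0$. If $j=m$, then $\lambda_j=c_m$. Were $c_mV_m=0$, we would have $b_m\in V_{m+1}=V_m$ and so $c_mb_m=0$, a contradiction. The last assertion follows by scaling.
\end{proof}

\section{Nullification with random gains}\label{sec:rand}

The randomised design waits for a simulated state to become ready. The following proposition bounds the wait.

\begin{prop}\label{prop:rand}
Let $\dim V=d\ge1$ and let $x_k$ be a random vector with a density on $V$. When $d=1$, a fixed nonzero vector of $V$ is also allowed. For $j=k,k+1,\dots$, draw $F_j$ independently from the standard normal law, until the first time $j$ at which $x_j$ is ready. At that time use the finishing gains instead. Then, with probability one, $x_{k+N_d}=0$, where
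\[
N_d=(n-d)(n-1)+n .
\]
\end{prop}

\begin{proof}
Consider the $n-d+2$ nested subspaces $V_{k+1+i(n-1)}$, $i=0,\dots,n-d+1$. Their dimensions lie between $d$ and $n$, so two consecutive ones coincide. Thus $V_{m+1}=V_{m+n}$ for some $m$ with $k\le m\le k+(n-d)(n-1)$. Denote this subspace by $U$.

By Construction~\ref{con:span}, each of the $n$ times $j=m,\dots,m+n-1$ satisfies $c_jU=0$ or $b_j\in U$. The rows $c_j$ are independent, so at most $n-\dim U$ of these times are of the first kind. Hence $U$ contains at least $\dim U$ vectors of $\B_m$, and is spanned by them.

Now imagine that the normal variables for times $k,\dots,m-1$ are drawn in advance. By Lemma~\ref{lem:ready}, using all of them would almost surely give a ready state at time $m$. So, almost surely, the finishing gains start no later than time $m$, and $x_{m+n}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
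Use consecutive stages of lengths $N_n,N_{n-1},\dots,N_1$. Suppose that $\rank\Phi_k\le d$ at the start $k$ of the stage of length $N_d$. If the rank is $d$, apply Proposition~\ref{prop:rand} to the image $V$ of $\Phi_k$ and to $x_k=\Phi_kg$, where $g$ is a fresh standard normal vector. Set all gains not specified by this rule to zero. Almost surely the rank is at most $d-1$ at the end of the stage. This design has preview $n-1$, and its total length is $\sum_{d=1}^nN_d=(n^3+n)/2$.

Next, take a design with preview $n-2$ and fix $x_0\ne0$. Let $A_k=I$, and let the entries of all $b_k$ and $c_k$ be independent standard normal variables, independent of the seed. The system is almost surely admissible. We show by induction that, almost surely,
\[
x_k,\ b_k,\ \dots,\ b_{k+n-2}\quad\text{are linearly independent.}
\]
This is clear for $k=0$. If it holds for $k$, then the $n-1$ vectors $x_{k+1}=x_k+u_kb_k$ and $b_{k+1},\dots,b_{k+n-2}$ are linearly independent. They are determined by the seed and the data up to time $k+n-2$, so $b_{k+n-1}$ almost surely lies outside their span. This completes the induction. In particular, almost surely $x_k\ne0$ for all $k$. By Fubini's theorem, for some admissible system this is true for almost every seed.
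\end{proof}

\section{Nullification with deterministic gains}\label{sec:det}

In this section we prove the first assertion of Theorem~\ref{thm:det}. Put $p=2n-3$.

\begin{prop}\label{prop:det}
For every given $x_0\ne0$, there is a deterministic design with preview $p$ that steers $x_0$ to the origin in at most $(n-1)(3n+1)$ steps, in every admissible system.
\end{prop}

Random gains are generic with respect to the entire future. Deterministic gains can be made generic only with respect to the visible data. We will show that this weaker property still forces a certain dimension to grow.

\begin{construction}\label{con:cautious}
Let $\Lambda_k$ be the finite set consisting of the rows $c_k,\dots,c_{k+p}$ and the coordinate functionals of the bases $\B_k,\dots,\B_{k+n-2}$. It is determined by the data up to time $k+p$. Given $x_k$, let $F_k$ be the least nonnegative integer such that, for every $\lambda\in\Lambda_k$,
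\begin{equation}\label{eq:cautious}
\lambda x_{k+1}=0\quad\Longrightarrow\quad\lambda x_k=0\ \text{ and }\ y_k\,\lambda b_k=0 .
\end{equation}
Since $\lambda x_{k+1}=\lambda x_k+F_ky_k\lambda b_k$, each $\lambda$ excludes at most one value of $F_k$.
\end{construction}

We analyse the infinite trajectory produced by this construction. The design will follow it until the first terminal time, defined next.

\begin{notation}
A time $j$ is \emph{active} if $y_j\ne0$. Put $\chi_j=1$ for active $j$ and $\chi_j=0$ otherwise. For $k\le m$, let
\[
W(k,m)=\R x_k+\spn\{b_j: k\le j<m,\ j\text{ active}\}.
\]
Note that $x_m\in W(k,m)$. Define
\[
a(k)=\chi_k+\dots+\chi_{k+n-2},\qquad d(k)=\dim W(k,k+n-1),
\]
so that $a(k)\le d(k)\le a(k)+1$. The time $k$ is \emph{terminal} if $W(k,k+n-1)$ is spanned by a subset of $\B_{k+n-2}$. In particular, $k$ is terminal if $d(k)=n$.
\end{notation}

\begin{clm}\label{clm:back}
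If $\lambda\in\Lambda_i$ for all $k\le i<m$ and $\lambda x_m=0$, then $\lambda W(k,m)=0$. In particular, $c_jW(k,j)=0$ for every inactive $j$ with $k\le j\le k+p$.
\end{clm}

\begin{proof}
Apply~\eqref{eq:cautious} at the times $m-1,m-2,\dots,k$ in turn.
\end{proof}

\begin{clm}\label{clm:terminal}
From $x_k$ and the data up to time $k+p$, one can decide whether $k$ is terminal. If it is, the same information yields gains for the times $k,\dots,k+p$ that steer $x_k$ to the origin.
\end{clm}

\begin{proof}
By~\eqref{eq:cautious} for the coordinate functionals, the trajectory never vanishes. Apply Construction~\ref{con:span} to $V=\R x_k$. For $k\le j\le k+p$ we have $c_jW(k,j)\ne0$ if $j$ is active, and $c_jW(k,j)=0$ otherwise, by Claim~\ref{clm:back}. By induction, $V_j=W(k,j)$ for these $j$. This gives the test. If $k$ is terminal, Lemma~\ref{lem:ready} with $m=k+n-2$ provides gains that lead to a ready state at time $m$. These gains and the finishing gains involve only the data up to time $m+n-1=k+p$.
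\end{proof}

The next two claims compare the values of $d$ at distance $1$ and at distance $n-1$.

\begin{clm}\label{clm:step}
For every $k$,
\begin{equation}\label{eq:step}
d(k+1)\ge a(k)+\chi_{k+n-1}.
\end{equation}
Moreover, $d(k+1)\ge d(k)$ if $\chi_k=0$ or $\chi_{k+n-1}=1$.
\end{clm}

\begin{proof}
If $k$ is active then, by~\eqref{eq:cautious}, the coordinate of $x_{k+1}$ along $b_k$ in the basis $\B_k$ is not zero. Hence $d(k+1)=a(k+1)+1$. Thus in all cases $d(k+1)\ge a(k+1)+\chi_k=a(k)+\chi_{k+n-1}$.

If $\chi_{k+n-1}=1$, the right-hand side is at least $d(k)$. If $\chi_k=0$, then $x_{k+1}=x_k$ and $W(k,k+n-1)\subseteq W(k+1,k+n)$.
\end{proof}

\begin{clm}\label{clm:leap}
If $k$ is not terminal, then
\begin{equation}\label{eq:leap}
d(k+n-1)\ge d(k)+1-\chi_{k+n-2}.
\end{equation}
\end{clm}

\begin{proof}
Put $m=k+n-1$ and $W=W(k,m)$. Let $L$ be the span of the vectors $b_j$ with $j$ active and $m\le j\le m+n-2$.

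Suppose first that $x_m\in L$, so that $d(m)=\dim L$. The subspace $L$ is the common kernel of some coordinate functionals of $\B_{m-1}$. These belong to $\Lambda_i$ for all $k\le i<m$, so $W\subseteq L$ by Claim~\ref{clm:back}. Since $k$ is not terminal, $W\ne L$. Therefore $d(m)\ge d(k)+1$.

Suppose now that $x_m\notin L$, so that $d(m)=a(m)+1$. Among the $n$ times $m-1,\dots,m+n-2=k+p$, exactly $n-\chi_{m-1}-a(m)$ are inactive. For each such time $j$, the row $c_j$ annihilates $W(k,j)=W(k,j+1)\supseteq W$. These rows are independent. Hence $d(k)\le\chi_{m-1}+a(m)=\chi_{m-1}+d(m)-1$.
\end{proof}

\begin{lem}\label{lem:growth}
If none of the times $k,\dots,k+2n$ is terminal, then $d(k')>d(k)$ for some $k'$ with $k<k'\le k+3n-1$.
\end{lem}

\begin{proof}
Put $s=d(k)$. The times $k+n-1,\dots,k+2n-2$ are not all active. Otherwise~\eqref{eq:step} would give $d(k+n)=n$, and $k+n$ would be terminal. Let $m$ be the first inactive time among them.

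By Claim~\ref{clm:step}, $d$ does not decrease between $k$ and $m-n+1$. Then~\eqref{eq:leap} gives $d(m)\ge s$. Since $\chi_m=0$, Claim~\ref{clm:step} also gives $d(m+1)\ge s$.

If $\chi_{m+n-1}=0$, then~\eqref{eq:leap} at time $m+1$ yields $d(m+n)\ge s+1$.

If $\chi_{m+n-1}=1$, then $a(m+1)=a(m)+1\ge d(m)\ge s$. Applying~\eqref{eq:leap} at time $m+2$ and~\eqref{eq:step} at time $m+1$, we get
\[
d(m+n+1)\ge d(m+2)+1-\chi_{m+n}\ge a(m+1)+1\ge s+1 .
\]
Inequality~\eqref{eq:leap} was used only at times up to $m+2\le k+2n$, and $m+n+1\le k+3n-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Follow Construction~\ref{con:cautious} until the first terminal time, and then use the gains of Claim~\ref{clm:terminal}. Let $T=(n-1)(3n-1)$. Suppose that none of the times $0,\dots,T$ is terminal. Starting from $d(0)\ge1$ and applying Lemma~\ref{lem:growth} $n-1$ times, we find $k\le T$ with $d(k)\ge n$. This $k$ is terminal, a contradiction. So the state vanishes by time $T+p+1=(n-1)(3n+1)$.
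\end{proof}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:det}]
Use $n$ stages of length $3n^2$. At the start $k$ of the $i$th stage, apply Proposition~\ref{prop:det}, with time shifted, to the $i$th column of $\Phi_k$ if that column is nonzero. Set all other gains to zero. After the $i$th stage, the first $i$ columns of the transition matrix vanish.
\end{proof}

\begin{remark}
In \citet{W05} time runs over $\Z$, and one sequence of gains has to nullify all states from every starting time. Restarting a design of length $N$ at every multiple of $N$ achieves this in $2N$ steps, with the same preview. Thus the bound $2(n^4+n^3+n^2)$ given there can be replaced by $6n^3$ with deterministic gains and preview $2n-3$, and by $n^3+n$ with random gains and preview $n-1$.
\end{remark}

\section{Insufficient preview}\label{sec:short}

Here we prove the second assertion of Theorem~\ref{thm:det}. For $n\ge3$ we show more.

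\begin{prop}\label{prop:short}
Let $n\ge3$. For every deterministic design with preview $2n-4$, there are an admissible system and a closed-loop trajectory whose last coordinate is identically~$1$.
\end{prop}

The input vectors of even times will lie in a fixed hyperplane, and the outputs of odd times will be zero. The main task is to keep the system observable whatever gains the design chooses.

\begin{notation}
Denote the first $n-1$ unit vectors by $e_t$, with $t\in\Z$ read modulo $n-1$, and the last unit vector by $e_*$. Let $\eps_t$ and $\eps_*$ be the corresponding rows, and let $E$ be the span of the rows $\eps_t$. With $h=\lfloor n/2\rfloor$, define for $t\in\Z$
\[
\gamma_{2t-1}=\eps_t,\qquad
\gamma_{2t}=\begin{cases}
\eps_t+\eps_{t-h+1},&n\text{ odd};\\
\eps_t+\eps_{t+1}+\eps_{t-h+1},&n\text{ even}.
\end{cases}
\]
\end{notation}

\begin{clm}\label{clm:rows}
The $n-1$ rows $\gamma_{j-n+2},\dots,\gamma_j$ form a basis of $E$ if $j$ is odd. They are linearly dependent if $j$ is even.
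\end{clm}

\begin{proof}
Let $j=2t-1$. The rows of odd index in the list are $\eps_{t-h+1},\dots,\eps_t$. Modulo these, the rows $\gamma_{2s}$ with $t-h+1\le s\le t-1$ equal $\eps_{t-2h+2},\dots,\eps_{t-h}$. If $n=2h$, we have obtained all of $E$. If $n=2h+1$, the list also contains $\gamma_{2t-2h}=\eps_{t-h}+\eps_{t-2h+1}$, which supplies the missing row $\eps_{t-2h+1}$. (For $h=1$ its two summands coincide.)

Let $j=2t$. It suffices to find a nonzero vector in the span of the $e_s$ that is annihilated by the list. If $n=2h+1$, the list consists of $\gamma_{2s-1}$ and $\gamma_{2s}$ for $t-h+1\le s\le t$. It involves only $\eps_{t-2h+2},\dots,\eps_t$, and so annihilates $e_{t-2h+1}$.

If $n=2h$, the list consists of $\gamma_{2s-1}$ for $t-h+2\le s\le t$, and $\gamma_{2s}$ for $t-h+1\le s\le t$. Take $v=e_{t+1}-e_{t-h+1}$, and note that $e_{t+1}=e_{t-2h+2}$. The rows of odd index annihilate $v$. The triple $(\eps_sv,\eps_{s+1}v,\eps_{s-h+1}v)$ equals $(-1,0,1)$ for $s=t-h+1$, equals $(0,1,-1)$ for $s=t$, and is zero for the values of $s$ in between. So the rows of even index annihilate $v$ too.
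\end{proof}

\begin{clm}\label{clm:obs}
Let $c_j=\gamma_j+\theta_j\eps_*$, where $\theta_j=0$ for $j<0$ and $\theta_0,\theta_1,\dots$ are chosen in order. The numbers $\theta_j$ of even index can be chosen so that, whatever choices are made at odd indices, $c_{j-n+1},\dots,c_j$ are independent for every $j\ge0$.
\end{clm}

\begin{proof}
We use induction on $j\ge0$. Let $H$ be the span of $c_{j-n+1},\dots,c_{j-1}$.

If $j$ is even, Claim~\ref{clm:rows} at $j-1$ shows that $H$ is a hyperplane not containing $\eps_*$. All values of $\theta_j$ but one then give $c_j\notin H$.

If $j$ is odd, the rows $c_{j-n+1},\dots,c_{j-1}$ are independent by induction, whereas $\gamma_{j-n+1},\dots,\gamma_{j-1}$ are dependent. Hence $\eps_*\in H$. For every $\theta_j$, the space $H+\R c_j$ therefore contains $\eps_*$ and the basis $\gamma_{j-n+2},\dots,\gamma_j$ of $E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
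Take $A_j=I$ and $x_0=e_*$. We choose $c_j=\gamma_j+\theta_j\eps_*$ and $b_j$ for $j=0,1,\dots$ in order. When we come to time $j$, the gains $F_i$ with $i+2n-4<j$ are already determined. Hence so is the state $x_{j'}$, where $j'=\max(0,j-2n+4)$.
\begin{itemize}
\item For $j=2t$, choose $\theta_j$ by Claim~\ref{clm:obs} and put $b_j=e_t$.
\item For $j=2t-1$, put $\theta_j=-\eps_tx_{j'}$. Choose $b_j$ outside $\ker c_j$ and outside every proper subspace spanned by some of the vectors $e_1,\dots,e_{n-1},b_0,\dots,b_{j-1}$.
\end{itemize}

The system is completely observable by Claim~\ref{clm:obs}. We have $c_jb_j\ne0$ for odd $j$ by choice, and $c_{2t}b_{2t}=\gamma_{2t}e_t\ge1$. Among $n$ consecutive input vectors, those of even index are distinct unit vectors, since there are at most $\lceil n/2\rceil\le n-1$ of them. Adjoining those of odd index in increasing order preserves independence. So the system is admissible.

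We show by induction that $y_j=0$ for every odd $j=2t-1$. If this holds for the earlier odd times, then up to time $j$ the state has moved only at even times $2s$, and then along $e_s$. Thus $\eps_*x_j=1$. The even times with $j'\le2s<j$ satisfy $t-n+2\le s\le t-1$, so none of them has $s\equiv t$ modulo $n-1$. Hence $\eps_tx_j=\eps_tx_{j'}=-\theta_j$, which gives $y_j=0$. It follows that $\eps_*x_k=1$ for all $k$.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:det}]
By Proposition~\ref{prop:short}, only the case $n=2$, with preview $0$, remains. Take $A_k=I$ and $x_0\ne0$. The state $x_k$ is determined by the data of times before $k$. Choose $b_k$ parallel to neither $x_k$ nor $b_{k-1}$, and choose $c_k$ not parallel to $c_{k-1}$, with $c_kb_k\ne0$. (Conditions involving time $-1$ are omitted.) The system is admissible and $x_{k+1}=x_k+u_kb_k\ne0$ for every $k$.
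\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:short} does not use linearity. It applies to every deterministic controller with preview $2n-4$ that returns $u_k=0$ whenever $y_k=0$.
\end{remark}

\section{Nullification time}\label{sec:time}

We turn to Theorem~\ref{thm:time}. Both lower bounds use scalar recursions
\begin{equation}\label{eq:scalar}
z_{k+n}=\sum_{i=1}^{n-1}\alpha_{k,i}z_{k+i}+u_k,\qquad y_k=z_k,
\end{equation}
with state $x_k=(z_k,\dots,z_{k+n-1})^T$. Every such system is admissible. Indeed, $n$ consecutive controls set $x_{k+n}$ freely, $n$ consecutive outputs list the entries of $x_k$, and $\det(A_k+Fb_kc_k)=\pm F$.

\begin{exmp}\label{ex:slow}
Take $z_{k+n}=z_{k+1}+u_k$ and $x_0=(0,\dots,0,1)^T$. We claim that, for any gains and $i=1,\dots,n$, the term $z_{i(n-1)}$ equals $1$ and the $n-i$ terms just before it vanish. This is true for $i=1$. The closed-loop relation $z_{j+n-1}=z_j+F_{j-1}z_{j-1}$ carries it from $i$ to $i+1$ as long as $i<n$. In particular, $x_{n^2-n}\ne0$.
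\end{exmp}

The cubic bound comes from repeating a delay of this kind many times. Part of the state will hold redundant copies of the information about $x_0$. To lower the rank of $\Phi_k$ substantially, a design must erase many of these copies. The resulting zeros can then be used as in Example~\ref{ex:slow}.

Copies are made by generic linear combinations. The following lemma limits the damage that a few gains, chosen with knowledge of the combination, can cause.

\begin{lem}\label{lem:generic}
Let $Y(\theta)$ and $Z(\theta)$ be $\ell\times n$ and $s\times n$ matrices that depend polynomially on $\theta\in\R^g$. For almost every $\ell\times s$ matrix $R$, the inequality
\[
\min\Bigl\{\rank(Y+RZ),\frac\ell2\Bigr\}\ \ge\
\min\Bigl\{\rank\begin{pmatrix}Y\\Z\end{pmatrix},\frac\ell2\Bigr\}-\frac{2g}{\ell}
\]
holds for all $\theta$ simultaneously.
\end{lem}

\begin{proof}
Let $r$ and $r'$ denote the ranks on the left and on the right. Fix $\theta$, let $K=\ker Z$, let $K'$ be a complement of $K$, and put $r_0=\dim YK$. Then $\dim K'=r'-r_0$. The matrix $Y+RZ$ induces a map $K'\to\R^\ell/YK$ of rank $r-r_0$. This map depends affinely on $R$, and it takes every possible value because $Z$ is injective on $K'$. By the codimension formula for matrices of given rank, the matrices $R$ giving a prescribed $r$ form a set that is empty or has codimension $(\ell-r)(r'-r)$.

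Consider the semialgebraic set of pairs $(\theta,R)$ with $(\ell-r)(r'-r)>g$. Its fibres over $\R^g$ have dimension less than $\ell s-g$. So the set, and its projection to the space of matrices $R$, have dimension less than $\ell s$ \citep[Chapter~4]{vdD98}. For $R$ outside this projection, $(\ell-r)(r'-r)\le g$ for every $\theta$. Thus either $r\ge\ell/2$ or $r'-r\le2g/\ell$.
\end{proof}

\begin{notation}
Divide time into \emph{sweeps} of $n$ steps. Store the last $n$ terms of~\eqref{eq:scalar} in \emph{registers} $w_1,\dots,w_n$, with $z_{k+n}$ overwriting $z_k$. A sweep updates the registers in increasing order. The new value of $w_i$ is the current gain times $w_i$, plus a linear combination of the current values of the other registers. We are free to choose this combination through the $\alpha_{k,i}$. Each register is regarded as a linear functional of $x_0$.

Fix a deterministic design with preview $p$, and put
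\[
\ell=\lfloor n/3\rfloor,\qquad q=\lfloor p/n\rfloor+1 .
\]
Assume for now that $n\ge6$, so that $\ell\ge n/4$, and that $q\le\ell$. Let $P$ be the set of the last $\ell$ registers and $Q$ the set of the first $n-\ell\ge2\ell$. For a set $S$ of registers, let $w_S$ be the matrix whose rows are these functionals, and put $\rho(S)=\min\{\rank w_S,\ell/2\}$.

For $S\supseteq P$, an \emph{$S$-sweep} is one in which every register of $S$ except the last receives, as its linear combination, the next register of $S$. The other registers are only multiplied by their gains.
\end{notation}

\begin{clm}\label{clm:chain}
An $S$-sweep lowers $\rho(S)$ by at most $1$. If the first $i\ge1$ registers of $S$ are zero, it preserves $\rho(S)$ and leaves the first $i-1$ of them zero.
\end{clm}

\begin{proof}
The sweep multiplies $w_S$ by a bidiagonal matrix with gains on the diagonal and ones above it. A vector in the kernel of this matrix is determined by its first entry. So the kernel has dimension at most one, and the matrix is injective on vectors with first entry zero. The assertion about the zeros is immediate.
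\end{proof}

A \emph{round} consists of $q$ sweeps. We use the following finitely many kinds of rounds.
\begin{itemize}
\item A \emph{plain $S$-round} consists of $S$-sweeps.
\item A \emph{reading $S$-round} is the same, except that the last sweep also adds $Rw_Q$ to $w_P$, for some matrix $R$. Since $Q$ is updated first, this amounts to a plain $S$-round followed by the invertible operation $w_P\leftarrow w_P+Rw_Q$.
\item A \emph{writing round} consists of $P$-sweeps, except that the last sweep also adds $Rw_P$ to $w_Q$. Here $w_P$ has its value from before that sweep.
\end{itemize}

Since $p<qn$, the data of the rounds before round $r$ determine all gains and registers up to the end of round $r-2$.

\begin{clm}\label{clm:copy}
Fix the data of the rounds before a given reading or writing round. For almost every choice of its matrix $R$, the following holds at the end of the round.
\begin{enumerate}
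\item For a reading round, $\rho(P)\ge\rho(P\cup Q)-16q$.
\item For a writing round, $\rho(Q')\ge\rho(P)-16q$ for every $Q'\subseteq Q$ of size $\ell$.
\end{enumerate}
\end{clm}

\begin{proof}
Only the gains of this round and of the preceding one can depend on $R$. Treat them as free parameters $\theta\in\R^g$, where $g\le2qn$, so that $2g/\ell\le16q$.

For a reading round, apply Lemma~\ref{lem:generic} with $Y$ and $Z$ equal to $w_P$ and $w_Q$ just before the addition. For a writing round, apply it to each $Q'$. Take for $Y$ the value that $w_{Q'}$ would have without the addition, and for $Z$ the value of $w_P$ before the last sweep. That sweep does not increase the rank of $w_P$.
\end{proof}

\begin{construction}\label{con:cycle}
Build a system by repeating the following \emph{cycle}, always choosing $R$ as in Claim~\ref{clm:copy}.
\begin{enumerate}
\item Run a writing round.
\item Run reading $P$-rounds until one of them ends with fewer than $\ell$ nonzero registers in $Q$. Let $S$ consist of $P$ and the registers of $Q$ that are zero at that moment.
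\item Run one more reading $P$-round.
\item Run $\lfloor\ell/q\rfloor$ $S$-rounds, the last of them reading and the others plain.
\end{enumerate}
Because of step~3, the kind of round $r$ depends only on the registers up to the end of round $r-2$. The construction is therefore not circular. Step~2 may last forever.
\end{construction}

\begin{prop}\label{prop:cycle}
For a system given by Construction~\ref{con:cycle}, $\Phi_N\ne0$ whenever
\begin{equation}\label{eq:N}
N\le\frac{\ell^2n}{166\,q}-\ell n .
\end{equation}
\end{prop}

\begin{proof}
If step~2 lasts forever, then $\Phi_N$ never vanishes. So assume that every cycle ends, and consider one that starts with $\rho(P)=\sigma$.

By Claims~\ref{clm:chain} and~\ref{clm:copy}, after step~1 we have $\rho(P)\ge\sigma-q$, and $\rho(Q')\ge\sigma-17q$ for every $Q'\subseteq Q$ of size $\ell$. By the same claims, a reading $P$-round lowers $\rho(P)$ by at most $17q$.

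During steps~2 and~3, the registers of $Q$ are only multiplied by scalars. If a round of step~2 ends with at least $\ell$ of them nonzero, then at that moment $\rho(Q)\ge\sigma-17q$, and hence $\rho(P)\ge\sigma-33q$. The last inequality therefore holds at the start of the final round of step~2. Two rounds later, at the start of step~4,
\[
\rho(S)\ge\rho(P)\ge\sigma-67q .
\]

At this point the first $\ell$ registers of $S$ are zero. Step~4 has at most $\ell$ sweeps, so by Claim~\ref{clm:chain} it preserves $\rho(S)$ until the final addition. After that addition, $\rho(P)\ge\sigma-83q$.

Initially $\rho(P)=\ell/2$. So the registers are not all zero after $\lceil\ell/(166q)\rceil-1$ cycles. Each cycle has more than $\lfloor\ell/q\rfloor$ rounds, hence at least $\ell n$ steps. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The first part follows from Claim~\ref{clm:reduce}, Proposition~\ref{prop:rand} with $d=1$, and Example~\ref{ex:slow}.

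For the second part, Example~\ref{ex:slow} gives $N\ge n^2-n+1\ge3n^2/4$. This suffices if $n\le5$. It also suffices if $n\ge6$ and $q>\ell$, since then $p+n\ge qn>n^2/4$. In the remaining case we show that $N$ violates~\eqref{eq:N}. For a deterministic design, this is Proposition~\ref{prop:cycle}.

For a randomised design, suppose that $N$ satisfies~\eqref{eq:N}. Draw the kind of each round uniformly from the finite list, and draw its matrix $R$ with standard normal entries, all independently of each other and of the seed. For a fixed seed the design is deterministic. So the conclusions of Claim~\ref{clm:copy} hold almost surely in every round. The kind that Construction~\ref{con:cycle} prescribes for a round is determined by the seed and the earlier rounds. Hence, with positive probability, the first $N+1$ rounds all follow the prescription. These rounds and the seed determine $\Phi_N$, so Proposition~\ref{prop:cycle} gives $\Phi_N\ne0$ with positive probability. By Fubini's theorem, the same is true for some fixed admissible system, contrary to the assumption.

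Using $n/4\le\ell\le n/3$ and $q\le(p+n)/n$, we obtain in both cases
\[
N>\frac{n^4}{2656\,(p+n)}-\frac{n^2}{3}\ge\frac{n^4}{2656\,(p+n)}-\frac{4N}{9}.
\]
The theorem follows, because $2656\cdot13/9<4000$.
\end{proof}

\begin{remark}
Construction~\ref{con:cycle} reacts to the gains, so it depends on the preview being limited. When the whole future is known, Theorems~\ref{thm:rand} and~\ref{thm:time} place the worst-case time for nullifying all states between $n^2-n+1$ and $(n^3+n)/2$. We have not determined its order in that case.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Aeyels and Willems(1992)]{AeW92}
D.~Aeyels and J.~L. Willems.
Pole assignment for linear time-invariant systems by periodic memoryless output feedback.
\emph{Automatica}, 28:1159--1168, 1992.

\bibitem[Artstein and Weiss(2005)]{AW05}
Z.~Artstein and G.~Weiss.
State nullification by memoryless output feedback.
\emph{Mathematics of Control, Signals, and Systems}, 17:38--56, 2005.

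\bibitem[van den Dries(1998)]{vdD98}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem[Jungers et~al.(2014)]{JDD14}
R.~M. Jungers, A.~D'Innocenzo and M.~D. Di~Benedetto.
Modeling, analysis and design of linear systems with switching delays.
arXiv:1401.1673, 2014.

\bibitem[Morse et~al.(1984)]{MAW84}
A.~S. Morse, B.~D.~O. Anderson and W.~A. Wolovich.
Deadbeat control using periodic feedback.
In \emph{Proceedings of the IEEE Conference on Decision and Control}, page 1726, 1984.

\bibitem[Weiss(2005)]{W05}
G.~Weiss.
Memoryless output nullification and canonical forms, for time varying systems.
arXiv:math/0503292, 2005.

\end{thebibliography}

\end{document}
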